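# A short proof of the distributionally robust LQR guarantee for systems with multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Coppens, Schuurmans and Patrinos on data-driven linear quadratic regulation with multiplicative noise. Every feasible point of their semidefinite program with an invertible Lyapunov variable yields a cost bound and a mean-square stabilizing gain for all distributions in a moment ambiguity set. The proof evaluates each of the two matrix constraints at one vector and adds the results. It requires $2\rho^2\ge r_\mu$, where $\rho$ is the radius used in the program and $r_\mu$ is the squared radius of the mean ellipsoid. This covers the case treated by the original proof and cannot be weakened; the printed statement omits a square root. For sub-Gaussian noise we also prove the confidence guarantee directly, with the original constants and sample-size condition.

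## 1. Introduction

We consider linear systems whose matrices depend on a random disturbance that is known only through samples. A gain designed from the empirical moments may fail to stabilize such a system. The distributionally robust (DR) approach therefore designs against an *ambiguity set* of distributions, such as the moment set of Delage and Ye (2010).

Coppens, Schuurmans and Patrinos (2020), cited below as CSP, applied this approach to the infinite-horizon linear quadratic regulator (LQR). Their main result, Theorem 10, gives a semidefinite program (SDP) for the case in which both the mean and the covariance are uncertain. Their Theorem 8 supplies its confidence level. Later work treats the sample complexity of the empirical controller (Coppens and Patrinos, 2020) and a different synthesis based on completely positive operators (Coppens and Patrinos, 2022). We know of no other proof of Theorem 10.

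The proof in CSP has several layers. A change of variables and a Schur complement turn a Bellman inequality into an uncertain matrix inequality. An argument of Ben-Tal et al. (2000) is then adapted to it, using inverse square roots of the slack variables, a chain of norm estimates and a second Schur complement. Stability comes from a theorem of Morozan (1983). The confidence level comes from two concentration theorems of Hsu et al. (2012a,b).

Our contribution is a proof that replaces the control argument by one identity, which writes the slack in the Bellman inequality as a sum of four nonnegative terms (Section 4). It uses no Schur complement, norm estimate, robust counterpart theorem or stability theorem. We also prove the confidence bound from the sub-Gaussian assumption, without a covering argument (Section 3), so no result is imported. Finally, the identity determines exactly which mean radius the SDP can guarantee (Section 5).

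The SDP and the confidence radii are those of CSP, and our test vectors come from the usual completion of squares. In the statistical part, the Gaussian linearization and the mean bound follow Hsu et al. (2012b). Averaging over small balls in place of a net is taken from Zhivotovskiy (2024, Proposition 2), who builds on the PAC-Bayesian method of Catoni and of Oliveira (2016). That argument uses two balls and entropy duality. Here one ball and Jensen's inequality suffice.

### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\succeq$ for the semidefinite order and $\otimes$ for the Kronecker product. A random vector $v$ has distribution $\mathbb P_v$ and covariance $\operatorname{Cov}v$. Numbered results of CSP refer to the arXiv version.

## 2. Problem statement

The system is

$$x_{k+1}=A(w_k)x_k+B(w_k)u_k,\qquad A(w)=A_0+\sum_{i=1}^{n_w}w^{(i)}A_i,\quad B(w)=B_0+\sum_{i=1}^{n_w}w^{(i)}B_i, \tag{1}$$

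where $x_k\in\mathbb R^{n_x}$ and $u_k\in\mathbb R^{n_u}$. The $w_k$ are i.i.d. copies of a square integrable vector $w\in\mathbb R^{n_w}$ with mean $\mu$ and covariance $\Sigma$. Let $\mathbf A$ and $\mathbf B$ be the vertical stacks of $A_1,\dots,A_{n_w}$ and $B_1,\dots,B_{n_w}$. The stage cost is $\ell(x,u)=x^\top Qx+u^\top Ru$, with $Q,R\succ0$.

**Definition 1 (Exponential mean square stability).** A closed loop is *e.m.s.s.* if there are $c>0$ and $\gamma\in(0,1)$ such that $\mathbb E\|x_k\|^2\le c\gamma^k\|x_0\|^2$ for all $k$ and $x_0$.

Given $\hat\mu$, $\hat\Sigma\succ0$, $r_\mu\ge0$ and $r_\Sigma>0$, the ambiguity set is

$$\hat{\mathcal A}=\left\{\mathbb P_v \;\middle|\; (\mathbb Ev-\hat\mu)^\top\hat\Sigma^{-1}(\mathbb Ev-\hat\mu)\le r_\mu,\ \ \operatorname{Cov}v\preceq\hat\Sigma_{\rm dr}\right\},\qquad \hat\Sigma_{\rm dr}=r_\Sigma\hat\Sigma. \tag{2}$$

CSP bound $\mathbb E[(v-\mu)(v-\mu)^\top]$ in place of $\operatorname{Cov}v$. That matrix dominates $\operatorname{Cov}v$, with equality for $v=w$. Hence (2) contains their set, and $\mathbb P_w$ belongs to both or to neither. Our conclusions therefore hold for their set as well.

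Let $\tilde x$ be a random initial state, independent of the disturbances, with $\mathbb E\tilde x=0$ and $\mathbb E\tilde x\tilde x^\top=I$. Writing $x^+=A(v)x+B(v)u$, the problem to be approximated is

$$\begin{aligned}
&\underset{P\succ0}{\text{minimize}}&&\mathbb E[\tilde x^\top P\tilde x]=\operatorname{Tr}P\\
&\text{subj. to}&&x^\top Px\ge\inf_u\Big\{\ell(x,u)+\sup_{\mathbb P_v\in\hat{\mathcal A}}\mathbb E\big[(x^+)^\top Px^+\big]\Big\}\quad\forall x.
\end{aligned}\tag{3}$$

## 3. Data-driven ambiguity set estimation

Let $\hat w_0,\dots,\hat w_{M-1}$ be independent copies of $w$, independent of the disturbances in (1). Put

$$\hat\mu=\frac1M\sum_i\hat w_i,\qquad \hat\Sigma=\frac1M\sum_i(\hat w_i-\hat\mu)(\hat w_i-\hat\mu)^\top .$$

If $\hat\Sigma$ is singular, we take $\hat{\mathcal A}$ to be empty.

**Assumption 1 (Sub-Gaussianity).** We have $\Sigma\succ0$, and for some $\sigma\ge1$ the vector $\xi=\Sigma^{-1/2}(w-\mu)$ satisfies $\mathbb Ee^{a^\top\xi}\le e^{\sigma^2\|a\|^2/2}$ for all $a$.

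Fix $\beta\in(0,1)$ and $\epsilon\in(0,1/2)$, and define

$$p=n_w+2\sqrt{n_w\log(2/\beta)}+2\log(2/\beta),\qquad q=n_w\log(1+1/\epsilon)+\log(4/\beta),$$

$$t_\mu=\frac{\sigma^2p}{M},\qquad t_\Sigma=\frac{\sigma^2}{1-2\epsilon}\left(\sqrt{\frac{32q}{M}}+\frac{2q}{M}\right).$$

These are $t_\mu(\beta/2)$ and $t_\Sigma(\beta/2)$ in CSP. Their sample-size condition (12) is the inequality $t_\mu+t_\Sigma<1$, solved for $M$.

**Lemma 2 (Isotropic bounds).** *Let Assumption 1 hold and let $t_\Sigma<1$. Put $\xi_i=\Sigma^{-1/2}(\hat w_i-\mu)$, $\bar\xi=\frac1M\sum_i\xi_i$ and $\hat I=\frac1M\sum_i\xi_i\xi_i^\top$. With probability at least $1-\beta$,*

$$\|\bar\xi\|^2\le t_\mu\qquad\text{and}\qquad\|\hat I-I\|\le t_\Sigma .$$

**Proof.** See Appendix A. ∎

The passage to the ambiguity set is the argument of Delage and Ye (2010), written in whitened coordinates.

**Theorem 3 (Ambiguity set; CSP, Theorem 8).** *Let Assumption 1 hold and let $t_\mu+t_\Sigma<1$. If $r_\Sigma=(1-t_\mu-t_\Sigma)^{-1}$ and $r_\mu=r_\Sigma t_\mu$, then $\mathbb P(\mathbb P_w\in\hat{\mathcal A})\ge1-\beta$.*

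**Proof.** On the event of Lemma 2,

$$\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}=\hat I-\bar\xi\bar\xi^\top\succeq(1-t_\Sigma-t_\mu)I .$$

Thus $0\prec\Sigma\preceq r_\Sigma\hat\Sigma$. Inverting gives $(\hat\mu-\mu)^\top\hat\Sigma^{-1}(\hat\mu-\mu)\le r_\Sigma\|\bar\xi\|^2\le r_\mu$. ∎

## 4. Distributionally robust LQR

For symmetric $W,S,L\in\mathbb R^{n_x\times n_x}$ and $V\in\mathbb R^{n_u\times n_x}$, put

$$Y=\mathbf AW+\mathbf BV,\qquad Z=A(\hat\mu)W+B(\hat\mu)V,\qquad H_i=\sum_{j}[\hat\Sigma^{1/2}]_{ji}(A_jW+B_jV).$$

The SDP of CSP, with its radius parameter denoted by $\rho\ge0$, maximizes $\operatorname{Tr}W$ subject to

$$\mathcal M_1=\begin{bmatrix}S&\rho H_1^\top&\cdots&\rho H_{n_w}^\top\\ \rho H_1&L&&\\ \vdots&&\ddots&\\ \rho H_{n_w}&&&L\end{bmatrix}\succeq0, \tag{4a}$$

$$\mathcal M_2=\begin{bmatrix}W-\sqrt2S&Y^\top&Z^\top&WQ^{1/2}&V^\top R^{1/2}\\ Y&\hat\Sigma_{\rm dr}^{-1}\otimes W&&&\\ Z&&W-\sqrt2L&&\\ Q^{1/2}W&&&I&\\ R^{1/2}V&&&&I\end{bmatrix}\succeq0. \tag{4b}$$

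The diagonal blocks force $W\succeq0$ and $L\succeq0$. As in CSP, $W$ must be invertible for a controller to be defined.

**Theorem 4 (Full uncertainty; CSP, Theorem 10).** *Suppose $2\rho^2\ge r_\mu$. Let $(W,V,S,L)$ satisfy (4) with $W$ invertible, for instance a maximizer with this property. Set $P=W^{-1}$ and $K=VW^{-1}$.*

**I.** *The matrix $P$ is feasible for (3), and the input $u=Kx$ satisfies the required inequality. In particular, $\mathbb E[\tilde x^\top P\tilde x]$ bounds the optimal cost of (3) from above.*

**II.** *For i.i.d. disturbances with any distribution in $\hat{\mathcal A}$, the closed loop under $u_k=Kx_k$ is e.m.s.s., and $\mathbb E\sum_{k\ge0}\ell(x_k,u_k)\le x_0^\top Px_0$ for every $x_0$.*

**III.** *If $\mathbb P(\mathbb P_w\in\hat{\mathcal A})\ge1-\beta$, as under the hypotheses of Theorem 3, then with probability at least $1-\beta$ every gain obtained in this way renders (1) e.m.s.s.*

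**Proof.** Fix $x$ and $\mathbb P_v\in\hat{\mathcal A}$. Put $u=Kx$ and $z=Px$, so that $Wz=x$ and $Vz=u$. By (2), we can write $\mathbb Ev=\hat\mu+\sqrt2\rho\,\hat\Sigma^{1/2}\zeta$ with $\|\zeta\|\le1$.

Let $m=\mathbb Ex^+$, and let $y=Yz$, whose blocks are $y_j=A_jx+B_ju$. Since $x^+=m+\sum_j(v-\mathbb Ev)^{(j)}y_j$,

$$m=Zz+\sqrt2\rho\sum_i\zeta_iH_iz,\qquad \mathbb E\big[(x^+)^\top Px^+\big]=m^\top Pm+y^\top(\operatorname{Cov}v\otimes P)y. \tag{5}$$

Put $g=Pm$, and test the two constraints with the column vectors

$$a=(z,\,-\zeta_1g,\dots,-\zeta_{n_w}g),\qquad b=\big(z,\,-(\hat\Sigma_{\rm dr}\otimes P)y,\,-g,\,-Q^{1/2}x,\,-R^{1/2}u\big).$$

Multiplying out, and using the first formula in (5) for the first line, gives

$$\begin{aligned}
\sqrt2\,a^\top\mathcal M_1a&=\sqrt2\,z^\top Sz+\sqrt2\,\|\zeta\|^2g^\top Lg+2g^\top Zz-2m^\top Pm,\\
b^\top\mathcal M_2b&=-\sqrt2\,z^\top Sz-\sqrt2\,g^\top Lg-2g^\top Zz+m^\top Pm\\
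&\qquad+x^\top Px-\ell(x,u)-y^\top(\hat\Sigma_{\rm dr}\otimes P)y .
\end{aligned}$$

Add the two equations. The terms in $S$ and $Z$ cancel, and the second formula in (5) yields

$$\boxed{\begin{aligned}
x^\top Px-\ell(x,u)-\mathbb E\big[(x^+)^\top Px^+\big]
={}&\sqrt2\,a^\top\mathcal M_1a+b^\top\mathcal M_2b+\sqrt2\,(1-\|\zeta\|^2)\,g^\top Lg\\
&+y^\top\big((\hat\Sigma_{\rm dr}-\operatorname{Cov}v)\otimes P\big)y .
\end{aligned}}\tag{6}$$

All four terms on the right are nonnegative. This proves I.

Along the closed loop, $x_k$ is independent of the disturbance at time $k$. So (6) gives, for $e_k=\mathbb E[x_k^\top Px_k]$,

$$e_{k+1}+\mathbb E\,\ell(x_k,u_k)\le e_k .$$

Summing over $k$ proves the cost bound. Choosing $\alpha\in(0,1)$ with $\alpha P\preceq Q$ gives $e_k\le(1-\alpha)^ke_0$. Since $P\succ0$, this proves II. Statement III is II on the event $\mathbb P_w\in\hat{\mathcal A}$. ∎

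**Remark 5 (Comparison with the printed statement).** CSP print the SDP with $\rho=r_\mu$. Their ambiguity set bounds the quadratic form in (2) by $r_\mu$, whereas their proof (Appendix B.3) bounds it by $r_\mu^2$. That proof therefore concerns the case in which the bound is $\rho^2$. Theorem 4 covers this case and allows a bound twice as large. It also proves the statement exactly as printed when $r_\mu=0$ or $r_\mu\ge1/2$. For $0<r_\mu<1/2$ the printed statement is false, as Section 5 shows. With the radii of Theorem 3, one should take $\rho=\sqrt{r_\mu}$, or the less conservative $\rho=\sqrt{r_\mu/2}$.

**Remark 6.** As in Theorem 10 of CSP, the SDP approximates (3) in the sense that it supplies a feasible point and an upper bound. Their subsequent comments on the approximation factor and on convergence (Remark 11) are not part of that theorem, and we do not address them.

## 5. Sharpness of the radius condition

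The following example shows that the hypothesis $2\rho^2\ge r_\mu$ cannot be relaxed.

**Example 1.** Let $r_\Sigma\ge1$ and $2\rho^2<r_\mu$. Consider the scalar system

$$x_{k+1}=(1+hw_k)x_k,\qquad w_k\sim\mathcal N(0,1),$$

with $B(w)=0$ and $Q=R=1$. Take $\hat\mu=-\sqrt{r_\mu}$ and $\hat\Sigma=1$, so that $\mathbb P_w\in\hat{\mathcal A}$. Under every gain, $\mathbb Ex_k^2=(1+h^2)^kx_0^2$. Hence the cost is infinite for $x_0\ne0$, and (3) is infeasible. Nevertheless, for small $h>0$ the SDP has a maximizer with $W>0$ (Appendix B), and so reports a finite cost bound. Taking $\rho=r_\mu\in(0,1/2)$ gives the counterexample announced in Remark 5.

## 6. Conclusion

When $2\rho^2\ge r_\mu$, the cost and stability guarantees of the DR synthesis follow from the single identity (6), at every feasible point with $W$ invertible. The objective plays no role, so the guarantees also hold for other objectives over the same constraints. Under Assumption 1 and the original sample-size condition, they hold for the true system with probability at least $1-\beta$.

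## References

- A. Ben-Tal, L. El Ghaoui and A. Nemirovski (2000). Robustness. In *Handbook of Semidefinite Programming*, 139–162. Springer.
- P. Coppens and P. Patrinos (2020). Sample complexity of data-driven stochastic LQR with multiplicative uncertainty. arXiv:2005.12167.
- P. Coppens and P. Patrinos (2022). Provably stable learning control of linear dynamics with multiplicative noise. arXiv:2207.06062.
- P. Coppens, M. Schuurmans and P. Patrinos (2020). Data-driven distributionally robust LQR with multiplicative noise. *Learning for Dynamics and Control*, 521–530. arXiv:1912.09990.
- E. Delage and Y. Ye (2010). Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Operations Research* 58(3), 595–612.
- D. Hsu, S. M. Kakade and T. Zhang (2012a). Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electronic Communications in Probability* 17. Preprint version: arXiv:1104.1672.
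- D. Hsu, S. M. Kakade and T. Zhang (2012b). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17. arXiv:1110.2842.
- T. Morozan (1983). Stabilization of some stochastic discrete-time control systems. *Stochastic Analysis and Applications* 1(1), 89–116.
- R. I. Oliveira (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields* 166, 1175–1194.
- N. Zhivotovskiy (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electronic Journal of Probability* 29. arXiv:2108.08198.

## Appendix A. Proof of Lemma 2

Write $n=n_w$. Suppose $X\in\mathbb R^d$ satisfies $\mathbb Ee^{a^\top X}\le e^{\|a\|^2/2}$ for all $a$, and let $G$ be an independent standard Gaussian vector. For $0\le\lambda<1/2$,

$$\mathbb Ee^{\lambda\|X\|^2}=\mathbb Ee^{\sqrt{2\lambda}\,G^\top X}\le\mathbb Ee^{\lambda\|G\|^2}=(1-2\lambda)^{-d/2}. \tag{7}$$

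**I. The mean.** Put $\tau=\sqrt{\log(2/\beta)/n}$, so that $p/n=1+2\tau+2\tau^2\le e^{2\tau}$. Apply (7) to $X=\sqrt M\,\bar\xi/\sigma$ with $1-2\lambda=n/p$. Markov's inequality gives

$$\mathbb P(\|\bar\xi\|^2>t_\mu)\le e^{-(p-n)/2}(p/n)^{n/2}\le e^{-n\tau^2}=\beta/2 .$$

**II. The covariance in one direction.** Let $D=(\hat I-I)/\sigma^2$. Fix $\theta$ in the unit ball $\mathbb B\subset\mathbb R^n$ and put $T=(\theta^\top\xi)^2/\sigma^2$. By (7) with $d=1$, we have $\mathbb Ee^{3T/8}\le2$. For $|\lambda|\le3/8$, comparing power series term by term gives

$$\mathbb Ee^{\lambda T}\le1+\lambda\,\mathbb ET+(8\lambda/3)^2\,\mathbb E\big[e^{3T/8}-1\big]\le e^{\lambda\mathbb ET+8\lambda^2}.$$

Since $M\theta^\top D\theta$ is a sum of $M$ independent copies of $T-\mathbb ET$,

$$\mathbb E\cosh(\lambda M\theta^\top D\theta)\le e^{8M\lambda^2}. \tag{8}$$

**III. All directions.** Let $N$ be any symmetric matrix, and let $\eta$ be a unit vector with $|\eta^\top N\eta|=\|N\|$. The ball $\mathbb B'=(1-\epsilon)\eta+\epsilon\mathbb B$ lies in $\mathbb B$ and has relative volume $\epsilon^n$. Writing $\operatorname{avg}$ for the uniform average over $\theta$,

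$$\big|\operatorname{avg}_{\mathbb B'}\theta^\top N\theta\big|=\big|(1-\epsilon)^2\eta^\top N\eta+\epsilon^2\operatorname{avg}_{\mathbb B}\theta^\top N\theta\big|\ge(1-2\epsilon)\|N\| .$$

Jensen's inequality therefore gives

$$\cosh\big((1-2\epsilon)\|N\|\big)\le\operatorname{avg}_{\mathbb B'}\cosh(\theta^\top N\theta)\le\epsilon^{-n}\operatorname{avg}_{\mathbb B}\cosh(\theta^\top N\theta). \tag{9}$$

The last average no longer involves $\eta$.

Put $s=\sqrt{32q/M}$ and $\lambda=s/16$. Since $s\le t_\Sigma<1$, this $\lambda$ is admissible in (8). Apply (9) to $N=\lambda MD$, take expectations using (8), and apply Markov's inequality with $e^t\le2\cosh t$:

$$\mathbb P\big((1-2\epsilon)\|D\|>s\big)\le2\epsilon^{-n}e^{8M\lambda^2-\lambda Ms}=2\epsilon^{-n}e^{-q}\le\beta/2 .$$

Outside this event, $\|\hat I-I\|\le\sigma^2s/(1-2\epsilon)\le t_\Sigma$. A union bound with step I completes the proof. ∎

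The preprint of Hsu et al. (2012a, Lemma 2) has $\log(1+2/\epsilon)$ where CSP use $\log(1+1/\epsilon)$. The argument above justifies the smaller constant in the range needed here.

## Appendix B. Details for Example 1

Put $\hat A=1-h\sqrt{r_\mu}$ and $c=\sqrt2\rho h$. For small $h>0$ we have $\hat A>0$ and

$$W:=1-(\hat A+c)^2-r_\Sigma h^2=2h\big(\sqrt{r_\mu}-\sqrt2\rho\big)+O(h^2)>0 .$$

Choose $V=0$, $\sqrt2S=c(\hat A+c)W$ and $\sqrt2L=cW/(\hat A+c)$. Then $H_1=hW$ and $SL=(\rho H_1)^2$, so (4a) holds. In (4b) the last four diagonal entries are positive, and the Schur complement of their block is

$$W\big(1-c(\hat A+c)-r_\Sigma h^2-\hat A(\hat A+c)-W\big)=0 .$$

Thus (4b) holds too. The feasible set is compact, because (4) forces $W\ge W^2+V^2$ and $0\le S,L\le W$. A maximizer therefore exists, and it has $W>0$. ∎
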